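\documentclass[a4paper]{IEEEtran}
\usepackage{amsfonts,amsmath,amsthm,amssymb,url}

\def\H{\mathbf H}
\def\I{\mathbf I}
\newcommand\E{\mathbb E}
\newcommand\F{\mathbb F}
\newcommand\one{\mathbf 1}
\newcommand\A{\mathcal A}
\newcommand\B{\mathcal B}
\DeclareMathOperator\Prob{Prob}
\DeclareMathOperator\Tr{Tr}
\def\ing[#1]{\mathsf{ing}(#1)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{construction}{Construction}

\title{\bfseries\fontsize{17.4}{19}\selectfont
Two-Parameter Stability of the Ingleton Inequality and Dense
Ruzsa--Szemer\'edi Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Suppose that $\I(x,a|y)+\I(y,a|x)\le\alpha\,\I(x,y)$ and
$\I(x,b|y)+\I(y,b|x)\le\beta\,\I(x,y)$, where $0<\alpha\le\beta\le1$. We show
that the Ingleton inequality then fails by at most
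$12\beta\log(2/\alpha)/\log(2\beta/\alpha)$ times $\I(x,y)$. We construct
distributions attaining this bound, up to a constant factor, whenever
$\beta\le\alpha^\kappa/2$ for a certain absolute constant $\kappa<1$. The
same rate holds for the sum of two Ingleton expressions. In particular, the
order of the known $\epsilon\log(1/\epsilon)$ stability estimate cannot be
improved. The construction also gives, for every $\delta>0$, graphs on $n$
vertices with $n^{1-\delta}$ edge-disjoint induced matchings of linear size.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Ingleton expression of four random variables is
$$
 \ing[x,y,a,b]=\I(x,y|a)+\I(x,y|b)+\I(a,b)-\I(x,y).
$$
It is non-negative for ranks of linear subspaces \cite{ingleton}, but it can
be negative for entropies. It cannot be negative if either of
\begin{align*}
 \A&=\I(x,a|y)+\I(y,a|x),\\
 \B&=\I(x,b|y)+\I(y,b|x)
\end{align*}
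vanishes. Matveev and Romashchenko \cite{MR} studied what happens when these
quantities are merely small, and Csirmaz \cite{Cs1} gave their estimates
explicit constants. Measure everything in units of $\I(x,y)$. If
$\A\le\epsilon$, then the violation is $O(\sqrt\epsilon)$. If also
$\B\le\epsilon$, then it is $O(\epsilon\log(1/\epsilon))$. The latter bound
follows from an exponential family of inequalities of Dougherty, Freiling and
Zeger \cite{DFZ} as well, and \cite{MR} asks whether it is tight.

The closest earlier work on this question is \cite{Cs2}, which simplifies
Takahashi's proof \cite{Tak} that the entropy region is not semialgebraic. It
turns the Ruzsa--Szemer\'edi graphs \cite{RS} into distributions with
violation of order $\epsilon\sqrt{\log(1/\epsilon)}$. It also observes that
reaching $\epsilon\log(1/\epsilon)$ in this way would require $n$-vertex
graphs with $n^{1/2+\Omega(1)}$ induced matchings of linear size. The
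construction of Fischer et al.\ \cite{FLN} has only $n^{\Omega(1/\log\log n)}$
of them. In the much denser graphs of \cite{RS} and \cite{AMS} the matchings
have size $o(n)$.

We construct such graphs, and use the construction to find the order of the
largest violation in a range where $\A$ and $\B$ may have very different
sizes. For $0<\alpha\le\beta\le1$ put
$$
  \psi(\alpha,\beta)=\beta\,\frac{\log(2/\alpha)}{\log(2\beta/\alpha)}.
$$
Our results are the following.
\begin{itemize}
\item If $\A\le\alpha$ and $\B\le\beta$, then the violation is at most
$12\,\psi(\alpha,\beta)$. This holds both for one Ingleton expression and for
the sum of two considered in \cite{MR,Cs1} (Theorem \ref{thm:upper}).
\item There is an absolute constant $\kappa<1$ such that this bound is
attained, up to a constant factor, for all
$\alpha\le\beta\le\alpha^\kappa/2$ (Theorem \ref{thm:lower}). The case
$\alpha=\beta$ answers the question of \cite{MR}.
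\item For every $\delta>0$ and all large $n$ there is an $n$-vertex graph
with $n^{1-\delta}$ edge-disjoint induced matchings of size $\Omega_\delta(n)$
(Theorem \ref{thm:RS}).
\end{itemize}
The upper bound is a short variation on known arguments. Almost all of the
work goes into the examples.

Section \ref{sec:defs} fixes the notation and collects three tools. Section
\ref{sec:construction} describes the construction, and Section
\ref{sec:verify} verifies it. Section \ref{sec:RS} derives the graphs, and
Section \ref{sec:stab} proves the stability theorems. Section \ref{sec:conc}
lists what remains open.

\section{Notation}\label{sec:defs}

Logarithms are binary. Entropy and mutual information are denoted by $\H$ and
$\I$, and juxtaposed variables stand for their joint variable. The variables
$x,y,a,b,c,d$ always have finite range. We write $\one[\,\cdot\,]$ for an
indicator. A matching in a graph is \emph{induced} if no other edge joins two
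of its vertices.

We use the greedy (Gilbert--Varshamov) bound in the following form. Over an
alphabet $\Sigma$ there is a code of length $\ell$, minimum distance greater
than $k$, and size at least $2^{-\ell}|\Sigma|^{\ell-k}$.

\subsection{Curves and a lifted code}

Let $K$ be a power of two, let $q$ be a power of $K$, and let
$\Tr:\F_q\to\F_K$ be the trace. A \emph{point} is an element $p=(u,v)$ of
$\F_q\times\F_K$. An integer $0\le e<q$ is \emph{thin} if all its base-$K$
digits are $0$ or $1$. A \emph{curve} is the graph of a function
$g:\F_q\to\F_K$ that is given by a polynomial over $\F_q$ with thin exponents
only. The point of a curve $W$ with first coordinate $u$ is $W(u)$.

Raising $u^e$ to the power $K$ shifts the digits of $e$ cyclically. Thus the
graph of $\Tr h(u)$ is a curve whenever the polynomial $h$ has thin exponents.

The next lemma adapts the lifted Reed--Solomon codes of Guo, Kopparty and
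Sudan \cite{GKS}, together with their argument on binary digits. For lifting
along other curves, see \cite{LN}.

\begin{lemma}\label{lemma:code}
Let $t$ be a positive integer with $4^t\le K$. There is an $\F_q$-linear space
$\mathcal C$ of functions $\F_q\times\F_K\to\F_q$, of dimension
$(1-(15/16)^t)qK$, such that for every $f\in\mathcal C$
\begin{itemize}
\item[a)] on each curve, $f$ either vanishes or has at least $4^{-t}q+1$
non-zero values;
\item[b)] if $f\ne0$, then $f$ has at least $4^{-t}qK$ non-zero values.
\end{itemize}
\end{lemma}
\begin{proof}
Write $i<q$ with $\log q$ bits and $j<K$ with $\log K$ bits. Split the leading
$2t$ bits of each into $t$ consecutive pairs. Let $\mathcal C$ be spanned by
those monomials $u^iv^j$ for which some pair is $00$ in both $i$ and $j$. The
dimension is as stated.

Take such a monomial and a curve $v=g(u)$. The polynomial $g^j$ is the product
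of the powers $g^{2^l}$ over the binary ones of $j$. So if $e$ is an exponent
of $g^j$, then $e<q$, and each base-$K$ digit of $e$ has binary ones only where
$j$ has. Hence, for some $k>\log q-2t$, bits $k$ and $k-1$ are zero in both
$i$ and $e$, and $i+e$ is at most $2^k-2$ modulo $2^{k+1}$. Reduction modulo
$u^q-u$ subtracts $q-1$ at most once, so the reduced exponent is at most
$q-2^k-1$. Thus $f(u,g(u))$ has degree at most $q-4^{-t}q-1$, proving a).

For b), let $f(u_0,v_0)\ne0$. Apply a) to the curve $v=v_0+\Tr(\xi(u-u_0))$
with $\xi\in\F_q$ uniform. Every point with $u\ne u_0$ lies on this curve with
probability $1/K$, and b) follows by taking expectations.
\end{proof}

\begin{lemma}\label{lemma:weil}
Let $f_1,\dots,f_k\in\F_q[u]$ be linearly independent over $\F_K$, with odd
exponents only, all at most $e$. For uniform $u\in\F_q$, the distribution of
$(\Tr f_1(u),\dots,\Tr f_k(u))$ is within $\ell_1$-distance $K^{k/2}e/\sqrt q$
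of the uniform one.
\end{lemma}
\begin{proof}
Weil's bound \cite[Theorem 5.38]{LidlN} says that
$|\sum_u\chi(f(u))|\le(\deg f-1)\sqrt q$ for every non-trivial additive
character $\chi$ of $\F_q$ and every $f$ of odd degree. So each non-trivial
Fourier coefficient of our distribution has modulus at most $e/\sqrt q$. Apply
Parseval's identity and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Random representatives}

Let $\pi(k)=2^{-|k|}/3$ for integers $k$, and extend $\pi$ to the reals by
linear interpolation. A \emph{random representative} of a residue class
$\varphi+\mathbb Z$ takes each value $X$ in that class with probability
$\pi(X)$. For $0\le\varphi<1$, it is obtained by choosing $\varphi$ or
$\varphi-1$ with probabilities $1-\varphi$ and $\varphi$, and then adding an
independent integer with distribution $\pi$. Hence it has mean $0$ and
variance less than $5$. Note also that $\ln\pi$ is $1$-Lipschitz.
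Representatives of vectors are drawn independently in each coordinate.

\section{The construction}\label{sec:construction}

We want two random sets that meet in a prescribed element $z$, although neither
of them says much about $z$. The difficulty is that the second set may take
hardly more values than $z$ does.

\begin{construction}\label{main}
For every $\delta>0$ there is a $C\ge1$ with the following property. For every
sufficiently large real $L$ there are a set $Z$ with
$(1-\delta)L\le\log|Z|\le L$, and distributions $\mathsf P_z$, $z\in Z$, on
pairs $(S,T)$ of subsets of $Z$, such that
\begin{itemize}
\item[a)] the distribution of $S$ does not depend on $z$;
\item[b)] for some distribution $\nu$ supported on at most $2^{(1+\delta)L}$
sets, $\sum_T\mathsf P_z(T)^2/\nu(T)\le C$ for all $z$;
\item[c)] $\mathsf P_z(S\cap T=\{z\})\ge1-\delta$ for all $z$.
\end{itemize}
\end{construction}

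Here is the plan. The element $z$ is a tuple of words of $\mathcal C$. It is
used to modify a random \emph{seed} in $N$ rounds, and the outcome is the
\emph{view}. The sets $S$ and $T$ consist of the candidates $z'$ that pass
certain tests on the seed and on the view, respectively. The seed contains
random curves $W_1,\dots,W_{N-1}$. If $z'$ passes all tests, then round $N$
forces it to agree with $z$ on $W_{N-1}$, round $N-1$ extends the agreement to
$W_{N-2}$, and so on. Round $1$ extends it to all points.

Each round biases the view towards $z$. For $i<N$ the bias of round $i$ is
cancelled, on average, by an opposite bias placed on $W_i$. This does no harm,
since agreement on $W_i$ is already known when round $i$ is used. Only the
bias of the last round remains, and it is bounded. The view is short because
all rounds write on the same tape. As in \cite{Beh,FLN}, a disagreement is
detected by inner products of vectors of equal length.

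\subsection{Parameters}

Fix a large integer $t$, then an integer $k_*$ that is large in terms of $t$,
and let $L\to\infty$. The constants in $O(1/t)$ are absolute, and $o(1)$
refers to $L\to\infty$. We obtain Construction \ref{main} with
$\delta=O(1/t)$.

Starting from $k_*$, iterate the map $k\mapsto\lfloor k+k/(4t+10)\rfloor$
until $2^k\ge\log L$. List the resulting numbers as $k_1>\dots>k_N=k_*$, and
put
\begin{align*}
 n_i&=2^{k_i}, & r_i&=n_i^t,\\
 K&=n_1^{t^2+2}, & h_i&=Kn_i^{4t+10}.
\end{align*}
All of these are bounded by powers of $\log L$, and $2\le N=o(\log\log L)$.
Moreover,
\begin{equation}\label{eq:sums}
 h_{i-1}\le n_ih_i,\quad \sum_i\frac1{n_i}\le\frac2{n_N},\quad
 \sum_i\frac1{\log r_i}=O\Big(\frac1{k_*}\Big).
\end{equation}
Let $q$ be the largest power of $K$ not exceeding $\sqrt L$.

There are $2^s$ odd thin integers below $K^{s+1}$. Taking $s=O_t(\log\log L)$,
choose disjoint sets $E_1,\dots,E_{N-1}$ of them with $|E_i|=h_i$. Let
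$\mathcal W_i$ consist of the $2^{h_i}-1$ curves
$$
  v=\Tr\Big(\sum_{e\in F}u^e\Big),\qquad \emptyset\ne F\subseteq E_i .
$$
Two distinct non-zero $0$--$1$ vectors are linearly independent, so Lemma
\ref{lemma:weil} gives the following.

\begin{claim}\label{claim:equi}
Choose at most two distinct curves from each $\mathcal W_i$. The joint
distribution of their values at a uniform $u$ is within $\ell_1$-distance
$L^{-1/4+o(1)}$ of the uniform one.\qed
\end{claim}

\subsection{The set $Z$}

Let $D$ be the largest multiple of $n_1^2\log q$ with $qKD\le L$; then
$qKD=(1-o(1))L$. An element of $Z$ is a sequence of $n_1^2$ \emph{leaves}, and
each leaf is a tuple of $D/(n_1^2\log q)$ words of $\mathcal C$. Thus $z\in Z$
has $D$ bits at every point, and $(1-O(1/t))L\le\log|Z|\le L$.

In round $i$ the leaves are divided into $n_i$ consecutive \emph{groups} of
equal size. The \emph{parts} of round $1$ are the single leaves, and the parts
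of round $i\ge2$ are its groups. So the number of parts is $m_1=n_1^2$ in
round $1$ and $m_i=n_i$ in round $i\ge2$. Every part of round $i<N$ is
contained in a part of round $i+1$.

By the pigeonhole principle there is a set
$\Sigma_i\subseteq\{0,\dots,r_i-1\}^t$ of at least $r_i^{t-3}$ vectors with a
common Euclidean length $R_i$. Put
$\ell_i=\lceil D/(m_i(t-5)\log r_i)\rceil$, so that
\begin{equation}\label{eq:length}
   m_i\ell_i\,t\log r_i=(1+O(1/t))D .
\end{equation}
By the greedy bound, strings of $D/m_i$ bits can be encoded by words of length
$\ell_i$ over $\Sigma_i$ with minimum distance at least $\ell_i/t$. For a part
$P$ of round $i$, encode the bits of $z$ in $P$ at the point $p$, and denote
the $j$-th symbol by $e_z(P,p,j)$. The pairs $(p,j)$ are the \emph{slots} of
$P$. With $\gamma=4^{-t}/t$, Lemma \ref{lemma:code} gives the next claim.

\begin{claim}\label{claim:dist}
If $z$ and $z'$ differ in $P$, then $e_z\ne e_{z'}$ in at least
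$\gamma qK\ell_i$ slots of $P$. If they differ in $P$ at a point of a curve
$W$, then $e_z\ne e_{z'}$ in at least $\gamma q\ell_i$ slots with $p\in W$.\qed
\end{claim}

The remaining parameters are
$$
  \rho_i=n_i\sqrt{h_{i-1}/(q\ell_i)},\qquad M_i=r_in_i^3\qquad(i\ge2).
$$
Here $\rho_i=L^{-1/2+o(1)}$. We also put $\rho_1=K$, and let $M_1$ be the
largest power of two not exceeding $\sqrt{qK\ell_1}/(r_1n_1^3)$. Finally,
$Q=8r_1$, and $\tau_i=m_ir_i\sqrt{qK\ell_i}$ for all $i$.

\subsection{The tape}

A \emph{cell} of round $i$ is a triple consisting of a group, a point and an
index $j\le\ell_i$. Each cell has a \emph{register}, which is a vector of $t$
residues. The modulus is $Q^{n_1-1}M_1$ in round $1$, and $M_i$ in round
$i\ge2$. These moduli are powers of two, and $\log M_1\le n_1$. So by
(\ref{eq:length}) there is a multiple $\Lambda=(1+O(1/t))D$ of $n_1$ such that,
in every round $i$, the registers of one group at one point fit into
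$\Lambda/n_i$ bits.

Put $o_1=0$ and $o_i=o_{i-1}+\Lambda/n_i$. At each point, the \emph{tape} has
one bit for every integer in $[-o_N,\Lambda)$. The registers of the $k$-th
group of round $i$ occupy fixed disjoint positions in the interval
\begin{equation}\label{eq:interval}
   \big[\,(k-1)\Lambda/n_i-o_i,\ k\Lambda/n_i-o_i\,\big).
\end{equation}
Registers of the same round are disjoint, while registers of different rounds
may overlap.

Every slot of every part has a \emph{phase} in $(\mathbb R/\mathbb Z)^t$, which
is read from the current content of the corresponding register. In round
$i\ge2$ the phase is the register divided by $M_i$. For the $k$-th leaf of a
group of round $1$, it is the register divided by $Q^{n_1-k}M_1$.

\subsection{The seed and the view}

The seed consists of the following independent items:
\begin{itemize}
\item a uniformly random tape;
\item uniformly random curves $W_i\in\mathcal W_i$ for $1\le i<N$;
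\item for each part $P$ of each round $i\ge2$, each $u\in\F_q$ and each
$j\le\ell_i$, \emph{counters} $\theta(P,u,j,\sigma)$ for $\sigma\in\Sigma_i$,
and a \emph{spare} $\theta^*(P,u,j)$, each of which takes the value
$k\ge0$ with probability $\rho_i(1-\rho_i)^k$;
\item independent random numbers used to draw the representatives $X_z$ below.
\end{itemize}

Given $z$, we process the rounds in increasing order, and the parts of each
round from left to right. Just before a part $P$ is processed, let
$X_z(P,p,j)$ be a random representative of the phase of each of its slots.
Processing $P$ means the following.

\emph{Round $1$.} If $P$ is the $k$-th leaf of its group, add
$Q^{n_1-k}e_z(P,p,j)$ to the register of each slot $(p,j)$. All slots of this
round are called \emph{marked}.

\emph{Round $i\ge2$.} For each $u$ and $j$, let $p=W_{i-1}(u)$ and
$\sigma=e_z(P,p,j)$. If the counter $\theta(P,u,j,\sigma)$ is positive,
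decrease it by one. Otherwise replace it by the spare, \emph{mark} the slot
$(p,j)$, and add $\sigma$ to its register.

\begin{claim}\label{claim:causal}
The vectors $X_z(P,p,j)$ depend only on the seed and on the leaves of $z$ that
precede $P$.
\end{claim}
\begin{proof}
The amounts added for a part depend only on the seed and on the leaves of that
part. Suppose that the interval (\ref{eq:interval}) meets the interval of the
$k'$-th group of a round $i'<i$. As $o_i-o_{i'}\ge\Lambda/n_i$, we get
$(k'-1)/n_{i'}<(k-1)/n_i$. Since $n_i$ divides $n_{i'}$, this implies
$k'/n_{i'}\le(k-1)/n_i$. So all leaves of the earlier group precede the later
group. The claim follows by induction along the order of processing.
\end{proof}

The view consists of the final tape, the final counters, and a vector
$Y(P,p,j)$ for every slot, congruent to the final phase of that slot. We first
define a \emph{reference distribution} $\nu_0$ on views. Under $\nu_0$ the tape
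is uniform, the counters are independent of it and distributed as in the seed,
and the vectors $Y$ are independent random representatives of the phases.

To define the actual vectors $Y$, put $\Delta(P,p,j)=e_z(P,p,j)/M_i$ in round
$i\ge2$. For the leaves $P_1,\dots,P_{n_1}$ of a group of round $1$ put
$$
  \Delta(P_k,p,j)=\frac1{M_1}\sum_{l\ge k}Q^{k-l}e_z(P_l,p,j).
$$
For each cell define
$$
   G=\prod\frac{\pi(Y-\Delta)}{\pi(Y)}-1,
$$
where the product runs over all coordinates of all vectors $Y$ of the cell.
There are $n_1$ such vectors in round $1$, and one in the other rounds. Under
$\nu_0$, given the tape, the variables $G$ of different cells are independent
and have mean zero. The coordinates of $\Delta$ lie in $[0,r_i/M_i]$, and
$\ln\pi$ is $1$-Lipschitz. Hence in round $i$
\begin{equation}\label{eq:eta}
   |G|\le\eta_i:=\frac{2t\,r_im_i}{n_iM_i},\qquad \rho_i\eta_i\le1 .
\end{equation}

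Let $U_i=W_i\cup\dots\cup W_{N-1}$, and $U_N=\emptyset$. In a cell of round $i$
at the point $p$, the vectors $Y$ are chosen as follows.
\begin{itemize}
\item If $p\notin U_i$, then $Y=X_z+\Delta$ in marked slots, and $Y=X_z$ in the
others. Later rounds do not write at $p$, so $Y$ is congruent to the final
phase.
\item If $p\in U_{i+1}$, they are fresh random representatives of the final
phases.
\item If $p\in W_i\setminus U_{i+1}$, they are drawn afresh with density
$1-\rho_i(1-1/K)G$ relative to the distribution in the previous case. This is
a probability density by (\ref{eq:eta}).
\end{itemize}

\subsection{The sets $S$ and $T$}

A collection of counters \emph{accepts} $z'\in Z$ if
\begin{equation}\label{eq:counter}
 \Big|\sum_{u,j}\theta\big(P,u,j,e_{z'}(P,W(u),j)\big)
     -q\ell_i\frac{1-\rho_i}{\rho_i}\Big|\le\frac{\gamma q\ell_i}8
\end{equation}
for every round $i\ge2$, every part $P$ of that round, and every
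$W\in\mathcal W_{i-1}$.

Let $S$ be the set of those $z'$ that are accepted by the initial counters and
satisfy
\begin{equation}\label{eq:X}
 \Big|\sum_{p,j}\big\langle X_{z'}(P,p,j),e_{z'}(P,p,j)\big\rangle\Big|
   \le\tau_i
\end{equation}
for every part $P$ of every round $i$. Here $X_{z'}$ is obtained by running the
process with $z'$ on the same seed. So $S$ is a function of the seed, and
point a) of Construction \ref{main} holds.

A view is \emph{short} if its counters are at most $L^2$ and the coordinates of
its vectors $Y$ have mean square at most $t$. If the view is not short, let
$T=\emptyset$. Otherwise let $T$ be the set of those $z'$ that are accepted by
the final counters and satisfy
\begin{equation}\label{eq:Y}
 \Big|\sum_{p,j}\big\langle Y(P,p,j),e_{z'}(P,p,j)\big\rangle-\zeta_i\Big|
   \le\tau_i
\end{equation}
for every part $P$ of every round $i$. Here $\zeta_i=0$ for $i<N$, and
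$\zeta_N=R_N^2\rho_Nq\ell_N/M_N$. The set $T$ is a function of the view alone.

\section{Properties of the construction}\label{sec:verify}

Throughout this section $z\in Z$ is fixed, and all estimates are uniform in
$z$. Put $\mu_1(p)=1$, and $\mu_i(p)=\rho_i\one[p\in W_{i-1}]$ for $i\ge2$. Let
$\omega_N=\mu_N$, and for $i<N$ let
\begin{align*}
 \omega_i(p)=\one[p\notin U_{i+1}]\,\big(&\mu_i(p)\one[p\notin W_i]\\
   &-\rho_i(1-1/K)\one[p\in W_i]\big).
\end{align*}

\begin{claim}\label{claim:density}
Given the curves, the view has density $\prod(1+\omega_i(p)G)$ relative to
$\nu_0$, where the product runs over all cells.
\end{claim}
\begin{proof}
Fix the curves. A counter that is used in the process ends up with its original
distribution, whether it was positive or zero at the start. Hence the final
counters are distributed as under $\nu_0$ and are independent of the marks. The
cells are marked independently, with probabilities $\mu_i(p)$. Given the marks,
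the final tape is a bijective function of the initial one. So it is uniform,
and independent of the marks and counters.

Now fix the final tape and the marks as well. The vectors $Y$ of different
cells are then independent. In a marked cell with $p\notin U_i$, the vectors
$Y-\Delta$ are independent random representatives of their classes, so the
density is $1+G$. In an unmarked cell with $p\notin U_i$ it is $1$. Averaging
over the marks gives the factor $1+\mu_i(p)G$. For $p\in U_i$ the factor is the
stated one by definition.
\end{proof}

\begin{lemma}\label{lemma:moment}
The density of the view relative to $\nu_0$ has second moment at most
$(1+o(1))\exp(n_N^{4t+10})$. If the vectors $Y$ of round $N$ are omitted, the
second moment is $1+o(1)$.
\end{lemma}
\begin{proof}
Let $W'_i$ be independent copies of the curves, and let $\omega'_i$ be the
corresponding functions. Expand the product in Claim \ref{claim:density} over
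the sets $J$ of cells. Given the tape, the variables $G$ are independent and
centered, so the second moment is at most
$$
 \sum_J\Big(\E\prod_J\omega_i(p)\Big)^2\prod_J\eta_i^2
   =\E\prod\big(1+\eta_i^2\omega_i(p)\omega'_i(p)\big).
$$
The factors on the right are non-negative by (\ref{eq:eta}), and round $i$ has
$n_i\ell_i$ cells at each point. So the right-hand side is at most
$\E\exp(\sum_i\lambda_iO_i)$, where
$$
 \lambda_i=n_i\ell_i\,q\,\rho_i^2\eta_i^2,\qquad
 O_i=\frac1{q\rho_i^2}\sum_p\omega_i(p)\omega'_i(p).
$$
Substituting the parameters gives
\begin{align*}
 \lambda_1&\le16t^2Kr_1^4n_1^9=16t^2h_1/n_1,\\
 \lambda_i&=4t^2h_{i-1}/n_i^3\le4t^2h_i/n_i^2\qquad(i\ge2).
\end{align*}
In particular, $\lambda_i\le h_i/10$ for all $i$.

For each $u$ we have $\sum_v\omega_i(u,v)^2\le2\rho_i^2$. Hence $O_i$ is the
average over $u$ of a function, bounded by $2$, of the values of the curves at
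$u$. Suppose that $W_l\ne W'_l$ for those $l\in\{i-1,i\}$ that lie between $1$
and $N-1$. By Claim \ref{claim:equi}, up to an error $L^{-1/4+o(1)}$, we may
compute $O_i$ as if distinct curves had independent uniform values. For $i<N$,
the parenthesis in the definition of $\omega_i$ then has mean
$$
  (\rho_i/K)(1-1/K)-\rho_i(1-1/K)/K=0,
$$
and it is independent of the other factors of $\omega_i\omega'_i$. So we obtain
$0$ for $i<N$. For $i=N$ we obtain $1/K$.

In the remaining cases use $O_i\le2$. Since the $\lambda_i$ are bounded by a
power of $\log L$, and $h_{i+1}\le h_i$, we get
$$
 \sum_i\lambda_iO_i\le o(1)+\frac{\lambda_N}K
     +\sum_{i<N}0.4\,h_i\,\one[W_i=W'_i].
$$
The events $W_i=W'_i$ are independent, and
$$
  \prod_{i<N}\Big(1+\frac{\exp(0.4h_i)}{2^{h_i}-1}\Big)=1+o(1)
$$
because $h_i\ge\log L$. As $\lambda_N/K\le n_N^{4t+10}$, the first statement
follows. Omitting the vectors of round $N$ removes the factors of its cells,
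and with them the term $\lambda_N/K$.
\end{proof}

Call an outcome \emph{good} if $z\in S\cap T$ and, for every part $P$ of every
round $i\ge2$,
\begin{equation}\label{eq:spare}
   \sum_{\text{marked slots of }P}(1+\theta^*)^2\le4q\ell_i/\rho_i .
\end{equation}

\begin{lemma}\label{lemma:complete}
The outcome is good with probability $1-O(1/t)$.
\end{lemma}
\begin{proof}
Recall that the total number of parts is bounded by a power of $\log L$. The
sum in (\ref{eq:spare}) has mean at most $2q\ell_i/\rho_i$ and variance at most
$24q\ell_i/\rho_i^3$. By Chebyshev's inequality, (\ref{eq:spare}) fails with
probability at most $6/(\rho_iq\ell_i)=L^{-1/2+o(1)}$.

Both for the initial and for the final counters, the sum in (\ref{eq:counter})
has $q\ell_i$ independent geometric terms. By Bernstein's inequality,
(\ref{eq:counter}) fails for $z$ with probability at most
$$
  2\exp(-c'\gamma^2\rho_i^2q\ell_i)=2\exp(-c'\gamma^2n_i^2h_{i-1}),
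$$
where $c'>0$ is absolute. Since $n_N$ is large, the sum of these bounds over
all parts and curves is $o(1)$.

Given the phases, the sum in (\ref{eq:X}) for $z'=z$ has mean zero and variance
at most $5tr_i^2qK\ell_i$. Its modulus exceeds $\tau_i/2$ with probability at
most $20t/m_i^2$. Over all parts this adds up to at most $40t/n_N$.

Under $\nu_0$ the same estimate applies to (\ref{eq:Y}) in the rounds $i<N$.
By the second statement of Lemma \ref{lemma:moment}, the actual distribution of
the vectors involved is within total variation distance $o(1)$ of that under
$\nu_0$. In round $N$, the sum in (\ref{eq:Y}) equals the sum in (\ref{eq:X})
plus $R_N^2/M_N$ times the number of marked slots. The added term has mean
$\zeta_N$ and standard deviation $o(\tau_N)$. So it is within $\tau_N/2$ of
$\zeta_N$, in all $n_N$ parts, with probability $1-o(1)$.

Finally, each factor in Claim \ref{claim:density} is at most $2$, so each
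coordinate of each $Y$ has second moment at most $10$. The probability that
some counter exceeds $L^2$ is $o(1)$. By Markov's inequality, the view is short
with probability at least $1-10/t-o(1)$.
\end{proof}

\begin{lemma}\label{lemma:sound}
If the outcome is good, then $S\cap T=\{z\}$.
\end{lemma}
\begin{proof}
Suppose that $z'\in S\cap T$ and $z'\ne z$. Let $P^i$ be the part of round $i$
containing the first leaf in which $z$ and $z'$ differ. Then
$P^1\subseteq\dots\subseteq P^N$, and $X_{z'}=X_z$ on each $P^i$ by Claim
\ref{claim:causal}. Call a slot of $P^i$ \emph{bad} if $e_z\ne e_{z'}$ in it.

Assume that $z$ and $z'$ agree in $P^i$ at all points of $U_i$. This is
trivially true for $i=N$. Combining (\ref{eq:X}) and (\ref{eq:Y}) for $z$ and
for $z'$, we get
$$
   \sum_{p,j}\langle Y-X_z,\,e_z-e_{z'}\rangle\le4\tau_i ,
$$
where the sum runs over the slots of $P^i$. Bad slots lie outside $U_i$, so
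only bad marked slots contribute, and in these $Y-X_z=\Delta$. In every round,
the coordinates of $M_i\Delta-e_z$ lie in $[0,1/4]$. The integer vectors $e_z$
and $e_{z'}$ have equal length, and therefore
$$
 \langle M_i\Delta,e_z-e_{z'}\rangle\ge
  \tfrac12\|e_z-e_{z'}\|_2^2-\tfrac14\|e_z-e_{z'}\|_1\ge\tfrac14 .
$$
Thus the number $B_i$ of bad marked slots satisfies
\begin{equation}\label{eq:few}
    B_i\le16\tau_iM_i .
\end{equation}

Let $i\ge2$, and suppose that $z$ and $z'$ differ in $P^i$ somewhere on
$W_{i-1}$. By Claim \ref{claim:dist}, at least $\gamma q\ell_i$ slots on
$W_{i-1}$ are bad. Consider (\ref{eq:counter}) for $P^i$ and $W_{i-1}$. In
passing from the initial to the final counters, the sum for $z$ decreases by at
most $\gamma q\ell_i/2$ more than the sum for $z'$. Slots that are not bad
contribute equally to the two decreases. In a bad slot the counter of $z'$ is
unchanged, while that of $z$ decreases by $1$ if the slot is unmarked, and by
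$1-(1+\theta^*)$ if it is marked. Hence
$$
   \sum_{\text{bad marked slots}}(1+\theta^*)\ge\gamma q\ell_i/2 .
$$
The Cauchy--Schwarz inequality, (\ref{eq:spare}) and $h_{i-1}\ge h_i$ give
$$
  B_i\ge\frac{\gamma^2\rho_iq\ell_i}{16}
     \ge\frac{\gamma^2}{16}\,n_i^6r_i^2\sqrt{qK\ell_i}
     =\frac{\gamma^2n_i^2}{16}\,\tau_iM_i .
$$
This contradicts (\ref{eq:few}), as $n_N$ is large. So $z$ and $z'$ agree in
$P^i$ on $U_{i-1}$, and our assumption holds for $i-1$.

By downward induction, (\ref{eq:few}) holds for $i=1$, where it gives
$B_1\le16qK\ell_1/n_1$. But all slots of round $1$ are marked, so
$B_1\ge\gamma qK\ell_1$ by Claim \ref{claim:dist}. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Construction \ref{main}]
The size of $Z$ and point a) have already been checked. Point c) follows from
Lemmas \ref{lemma:complete} and \ref{lemma:sound}. Let $\nu$ be the
distribution of $T$ under $\nu_0$. Applying a function cannot increase the
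second moment of a density, so Lemma \ref{lemma:moment} gives the inequality in
b) with $C=2\exp(n_N^{4t+10})$. This number does not depend on $L$.

It remains to count the short views. The tape has
$qK(\Lambda+o_N)=(1+O(1/t))L$ bits. There are at most
$NqDr_1^t\le NL/n_1^2$ counters. Each takes at most $3\log L\le3n_1$ bits,
which makes $o(L)$ bits in total. By (\ref{eq:sums}) and (\ref{eq:length}), the
vectors $Y$ have $\sum_iqKm_i\ell_it=O(L/k_*)$ coordinates. Given the tape,
these are determined by their integer parts. As their mean square is at most
$t$, the integer parts can be described by $O(\log t)$ bits per coordinate.
Altogether there are at most $2^{(1+O(1/t))L}$ short views.
\end{proof}

\section{Ruzsa--Szemer\'edi graphs}\label{sec:RS}

The graphs are obtained from Construction \ref{main} by sampling. They are not
needed in Section \ref{sec:stab}.

\begin{theorem}\label{thm:RS}
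For every $\delta>0$ there is a $c_\delta>0$ such that, for all large $n$, some
bipartite graph with $n$ vertices on each side is an edge-disjoint union of at
least $n^{1-\delta}$ induced matchings, each with at least $c_\delta n$ edges.
\end{theorem}
\begin{proof}
We may assume $\delta<1/2$. Use Construction \ref{main} with $\delta/3$, and
with $L$ defined by $n=2\cdot2^{(1+\delta/3)L}$. Replace $\nu$ by its average
with the uniform distribution on its support. Then $\nu(T)\ge1/n$ on the
support, and b) holds with $2C$. Let $\mathsf P(S)$ be the common distribution
of $S$.

Say that a pair $(S,T)$ has \emph{color} $z$ if $S\cap T=\{z\}$ and
$\mathsf P_z(T)\le8C\nu(T)$. By c) and Markov's inequality, the pairs of color
$z$ have $\mathsf P_z$-probability at least $1/2$.

Label $n$ left vertices by independent samples from $\mathsf P$, and $n$ right
vertices by independent samples from $\nu$. If the labels of two vertices form
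a pair $(S,T)$ of color $z$, join them, independently, by an edge of color $z$
with probability
$$
   \frac{\mathsf P_z(S,T)}{32Cn\,\mathsf P(S)\,\nu(T)}\le1 .
$$
The expected number of edges of color $z$ is at least $n/(64C)$. Given such an
edge and its labels, the expected number of other edges of color $z$ is at most
$1/(32C)$ at its left end, and at most $1/4$ at its right end. Delete all edges
that meet another edge of the same color. Each color class is now a matching of
expected size at least $n/(128C)$.

These matchings are induced. Indeed, if two vertices are covered by color $z$,
then both labels contain $z$, so an edge between them has color $z$. Choose an
outcome with at least $|Z|n/(128C)$ edges. At least $|Z|/(256C)$ of its color
classes have at least $n/(256C)$ edges, and we keep only these. For large $n$
their number exceeds $n^{1-\delta}$.
\end{proof}

\section{Stability of the Ingleton inequality}\label{sec:stab}

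We begin with the upper bound. Its proof iterates the Copy Lemma, as in
\cite{DFZ,MR,Cs1}, but it replaces the symmetrization of \cite{MR,Cs1} by a
weighted choice between $a$ and $b$. Linear inequalities that weight $\A$ and
$\B$ differently appear in \cite{DFZ,book}.

\begin{theorem}\label{thm:upper}
Let $0<\alpha\le\beta\le1$, and suppose that $\A\le\alpha\,\I(x,y)$ and
$\B\le\beta\,\I(x,y)$. Then, for all $c$ and $d$,
$$
  \ing[x,y,a,b]+\ing[x,y,c,d]\ge-12\,\psi(\alpha,\beta)\,\I(x,y).
$$
In particular, $\ing[x,y,a,b]\ge-6\,\psi(\alpha,\beta)\,\I(x,y)$.
\end{theorem}
\begin{proof}
The case $\I(x,y)=0$ is trivial, so we measure all quantities in units of
$\I(x,y)$. Let $w$ consist of $i$ copies of $a$ and $j$ copies of $b$ over
$xy$. That is, given $xy$, its components have the conditional distribution of
$a$ or of $b$, and are independent of each other and of $abcd$. Put
$|w|=i\alpha+j\beta$. Conditional independence gives
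$\I(x,w|y)+\I(y,w|x)\le|w|$.

Write $\iota(J)=\I(w,J)$. Conditioning all terms of $\ing[x,y,a,b]$ on $w$
decreases it by
\begin{align*}
 &\iota(xy)+\iota(xa)+\iota(ya)+\iota(xb)+\iota(yb)\\
 &\quad-\iota(x)-\iota(y)-\iota(ab)-\iota(xya)-\iota(xyb).
\end{align*}
The function $\iota$ is monotone, and
$\iota(xya)=\iota(xyb)=\iota(xy)\ge\iota(ab)$. So the displayed quantity is at
least $\iota(x)+\iota(y)-2\iota(xy)\ge-|w|$. The same applies to $cd$. With
$f(w)=\I(x,y|w)$ we obtain
\begin{align*}
 \ing[x,y,a,b]&\ge f(aw)+f(bw)-f(w)-|w|,\\
 \ing[x,y,c,d]&\ge-f(w)-|w|,
\end{align*}
the second line being the inequality of \cite{MMRV}.

Suppose that the two Ingleton expressions add up to $-V<0$, and set
$F(w)=f(w)+\ing[x,y,c,d]+2V/3$. Whenever $|w|\le V/3$, the two inequalities
give
$$
   F(aw)+F(bw)\le F(w),\qquad F(w)\ge V/3 .
$$
Also $F(\emptyset)\le2$, because $\ing[x,y,a,b]\ge-1$.

Let $R=2\beta/\alpha$ and $s=(\log R)/(4\beta)$. Then
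$$
  1-2^{-s\alpha}\le\frac{\ln R}{2R}\le R^{-1/4}=2^{-s\beta}.
$$
So if $|w|\le V/3$ and $F(w)\le2^{1-s|w|}$, the latter inequality is inherited
by at least one of the two extensions of $w$ by a fresh copy of $a$ or of $b$.
Starting from the empty tuple, we reach some $w$ with $V/3-\beta<|w|\le V/3$.
Hence $V/3\le2^{1-s(V/3-\beta)}$. If $V>6\beta$, this yields
$s(V/3-\beta)\le\log(1/\beta)$. In either case
$$
  V\le6\beta+12\beta\,\frac{\log(1/\beta)}{\log R}\le12\,\psi(\alpha,\beta).
$$
For the last statement take $c=a$ and $d=b$.
\end{proof}

The examples use the distribution of \cite[Section 5]{Cs2}, with random sets in
place of a regular graph.

\begin{lemma}\label{lemma:cube}
Let $S$ and $T$ be random subsets of an $n$-element set whose intersection is
always a singleton $\{z\}$. Then there are $x,y,a,b$ with $\I(x,y)\le n$,
$\A=2\,\I(z,S)$, $\B=2\,\I(z,T)$, and
$$
  \ing[x,y,a,b]\le\H(T)-2\,\H(z|S)+\I(z,T)+1 .
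$$
\end{lemma}
\begin{proof}
Let $x$ be a uniform string of $n$ bits, independent of $ST$, and obtain $y$ by
flipping the bit at $z$. Let $a$ consist of $S$ and the bits of $x$ outside
$S$. Let $b$ consist of $T$ and the bits of $x$ outside $T$. Given either of
$x$ and $y$, the other one is equivalent to $z$, while $a$ and $b$ are
equivalent to $S$ and $T$. This gives the values of $\A$ and $\B$. Moreover,
\begin{align*}
 \I(x,y)&=n-\H(z),\\
 \I(x,y|a)&=\E|S|-\H(z|S),\\
 \I(x,y|b)&=\E|T|-\H(z|T),\\
 \I(a,b)&=\I(S,T)+n-\E|S|-\E|T|+1 .
\end{align*}
So the Ingleton expression equals $\I(S,T)-\H(z|S)+\I(z,T)+1$. Finally,
$\I(S,T)\le\H(T)-\H(z|S)$, since $ST$ determines $z$.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $0<\kappa<1$ with the following
property. Whenever $0<\alpha\le\beta\le\alpha^\kappa/2$, there are $x,y,a,b$
with $\I(x,y)>0$, $\A\le\alpha\,\I(x,y)$, $\B\le\beta\,\I(x,y)$, and
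$$
   \ing[x,y,a,b]\le-c_0\,\psi(\alpha,\beta)\,\I(x,y).
$$
\end{theorem}
\begin{proof}
Put $R=2\beta/\alpha$, $m=\lceil\log R\rceil+1$, and $L=\log(1/\beta)/m$. We
have $m\le3\log R$, and the hypothesis gives
$\log(1/\beta)\ge\frac\kappa{1-\kappa}\log R$. So $L$ exceeds any prescribed
constant if $\kappa$ is close enough to $1$. Apply Construction \ref{main} with
this $L$ and with $\delta=2^{-40}$.

By the greedy bound there is a code $\mathcal Z\subseteq Z^m$ with minimum
distance greater than $3m/20$ and with $|\mathcal Z|\ge|Z|^{0.8m}$. Choose
$z=(z_1,\dots,z_m)$ uniformly from $\mathcal Z$, and draw the pairs $(S_j,T_j)$
independently from $\mathsf P_{z_j}$. Let $S$ consist of those
$z'\in\mathcal Z$ for which $z'_j\notin S_j$ for at most $m/20$ indices $j$.
Define $T$ from the sets $T_j$ in the same way.

Let $\mathcal E$ be the event that $S_j\cap T_j\ne\{z_j\}$ for at most $m/20$
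indices. It fails with probability at most $2^m\delta^{m/20}=2^{-m}$. On
$\mathcal E$ we have $z\in S\cap T$, and every $z'\in S\cap T$ differs from $z$
in at most $3m/20$ places. So $S\cap T=\{z\}$ on $\mathcal E$.

From now on condition on $\mathcal E$. This multiplies every probability by at
most $1/(1-2^{-m})\le2$. Before conditioning, $z$ was uniform and independent
of $S$. Since mutual information is at most the divergence from any product
distribution, we get
$$
  \I(z,S)\le2^{1-m},\qquad \H(z|S)\ge\log|\mathcal Z|-1 .
$$
Compare the distribution of $(z,T_1,\dots,T_m)$ with the product of the uniform
distribution and $m$ copies of $\nu$. The density has second moment at most
$4C^m$. By Jensen's inequality and the bound on the support of $\nu$,
$$
  \I(z,T)\le\log(4C^m),\qquad \H(T)\le(1+\delta)mL .
$$

Apply Lemma \ref{lemma:cube}, and put $C_1=4+2\log C$. We obtain
$\A\le2^{2-m}\le\alpha/\beta$, $\B\le C_1m$, and
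$\I(x,y)\le2^{mL}=1/\beta$. Since $L$ is large,
\begin{align*}
 \ing[x,y,a,b]&\le(1+\delta)mL-1.6(1-\delta)mL+m\log C+5\\
   &\le-\tfrac12\log(1/\beta).
\end{align*}

Now append one and the same independent variable to $x$, $y$ and $b$. This
increases $\I(x,y)$ by the entropy of that variable, and leaves $\A$, $\B$ and
the Ingleton expression unchanged. Choose it so that $\I(x,y)=C_1m/\beta$. Then
the bounds on $\A$ and $\B$ hold, and
$$
 -\frac{\ing[x,y,a,b]}{\I(x,y)}\ge\frac{\beta\log(1/\beta)}{6C_1\log R}
   \ge\frac{\psi(\alpha,\beta)}{12C_1},
$$
because $\log(2/\alpha)=\log R+\log(1/\beta)\le2\log(1/\beta)$.
\end{proof}

Taking $c=a$ and $d=b$ shows that the six-variable bound of Theorem
\ref{thm:upper} has the right order in the same range.

The theorem also restricts linear inequalities. Suppose that
$$
   \ing[x,y,a,b]+2^{-k}\,\I(x,y)+\lambda\,(\A+\B)\ge0
$$
holds for all distributions, with $\lambda\ge0$. For large $k$, the choice
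$\alpha=\beta=2^{-k}$ gives $\lambda\ge(c_0k-1)/2$. Since
$\I(x,y|a)\le\I(x,y)+\A$, it follows that the coefficients of order $k2^k$ in
\cite[Theorem 10]{DFZ} cannot be replaced by coefficients of order $o(k2^k)$.
The same is true of the six-variable family proposed at the end of \cite{Cs1}.

\section{Conclusion}\label{sec:conc}

For $\alpha\le\beta\le\alpha^\kappa/2$, the largest violation of the Ingleton
inequality has order $\beta\log(2/\alpha)/\log(2\beta/\alpha)$, and so does the
largest violation for the sum of two Ingleton expressions. On the diagonal,
only the constant in the $\epsilon\log(1/\epsilon)$ estimate of \cite{MR,Cs1}
can be improved. When $\alpha$ is much smaller than $\beta$, the estimate
improves by the factor $\log(2\beta/\alpha)$, and within this range by no more.

We have not determined the order of the violation for $\beta>\alpha^\kappa/2$.
The bound of Theorem \ref{thm:upper} cannot be sharp in that whole range, as
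the $O(\sqrt\alpha)$ estimate is better once $\beta$ is much larger than
$\sqrt\alpha$. The constants $c_0$, $1-\kappa$ and $c_\delta$ produced by our
proof are very small, and we have not tried to optimize them. In particular, we
do not know whether Theorem \ref{thm:RS} holds with $c_\delta$ independent of
$\delta$.

\end{document}
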